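\documentclass[onecolumn,prx,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rap}[1]{O(#1^{-\infty})}

\begin{document}

\title{Low energy and a finite correlation length certify the phase of a pure quantum state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning phases of matter from local measurements presupposes that local data determine the phase. We prove such a statement, in every dimension, for pure states that are only known to have rapidly decaying correlations. The reference is a gapped ground state that is \emph{stiff}, meaning that local energy controls local marginals. Examples are locally gapped frustration-free models with local topological order, invertible states and, among translation-invariant states, ground states whose gap is quantitatively stable. We show that a pure state with correlation length $\xi$ and energy at most $c\,\xi^{-\kappa}$ at every site is exactly the image of the reference under a finite-time evolution with superpolynomially decaying interactions. It is therefore itself a gapped ground state. For the frustration-free models, a small constant energy in every correlation volume suffices, and for the toric code this is optimal up to the constant. In particular, a clustering pure state with few flipped spins in every correlation volume is short-range entangled and obeys an area law. For translation-invariant stiff ground states with uniform constants, we deduce that each phase has a local polynomial order parameter and can be learned from a size-independent number of classical shadows.
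\end{abstract}

\maketitle

\section{Introduction}

Quantum simulators give good access to the reduced density matrices of a many-body state on small regions, for example through classical shadows~\cite{shadows}. A phase of matter is a global object: a class of states that can be transformed into one another, exactly and at all length scales, by a local evolution of finite duration. Any method that infers the phase from local data needs a link between the two.

In rigorous work on machine learning (ML), this link is usually an input. Huang \emph{et al.}~\cite{huang} learn a phase classifier provided that one exists among functions of few-body marginals. Chinzei \emph{et al.}~\cite{glqk} show that, for translation-invariant states with exponentially decaying correlations, a fixed polynomial of expectation values can be learned from a number of samples independent of the system size. Their application to phase recognition uses a model whose order parameter was already known. They also observe that local features classify well beyond the range covered by their theory. This raises the question of when local data and a finite correlation length determine the phase at all.

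The hypothesis of Ref.~\cite{glqk} is attractive because it concerns only the state. The output of a variational circuit or a finite-time ramp is not the ground state of the target Hamiltonian, and a state handed to a learner comes with no parent Hamiltonian. However, the theory of phases rests on the spectral gap, and decay of correlations is a much weaker tool. A gap implies such decay~\cite{clustering}, but the converse fails for natural classes of parent Hamiltonians~\cite{sahay}. Even the area law of Brand\~ao and Horodecki~\cite{bh} is one-dimensional, because weak correlations can conceal large entanglement.

In this paper, we show that these obstructions disappear near a gapped ground state that is stiff in the sense of Definition~\ref{def:stiff}. Every pure state with correlation length $\xi$ whose energy at each site is below an inverse polynomial in $\xi$ lies in the phase of the ground state (Table~\ref{tab}). The hypothesis allows a fixed error per site, so the global overlap of the two states can vanish. The conclusion is nevertheless an exact equality. No parent Hamiltonian, area law or circuit description is assumed for the unknown state, and the proof constructs a gapped parent Hamiltonian for it. The result is thus a local converse to the clustering theorem, valid in any dimension. It also supplies the order parameters that the ML guarantees take as given.

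\begin{table}[h]
\caption{Energy thresholds below which a pure state with correlation length $\xi$ lies in the phase of the reference. The constants do not depend on the system size.}
\label{tab}
\begin{tabular}{lll}
\hline\hline
Reference state & Threshold & Result\\
\hline
Stiff gapped ground state & $c\,\xi^{-\kappa}$ at each site & Theorem~\ref{thm:main}\\
Regular frustration-free ground state\quad{} & $c$ in each ball of radius $\xi$ & Theorem~\ref{thm:ff}\\
Product state & $c$ flips in each ball of radius $\xi$\quad{} & Corollary~\ref{cor:prod}\\
\hline\hline
\end{tabular}
\end{table}

\section{Results}

\subsection{Problem: certifying a phase}

We consider finite-dimensional spins on $\Z^D$ or on a $D$-dimensional torus. Let $B(x,R)$ be the $\ell^\infty$ ball and $\A(X)$ the algebra of observables on $X$. States are written as expectation functionals. A nonincreasing function $g\ge0$ on $[0,\infty)$ is \emph{rapid} if it decays faster than every power.

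An \emph{interaction} is a family of Hermitian operators $h_x$ such that, for some rapid $g$,
\begin{equation}
\|h_x\|\le g(0),\qquad \|h_x-\Pi_{x,r}h_x\|\le g(r),
\end{equation}
where $\Pi_{x,r}$ is the normalized partial trace onto $\A(B(x,r))$. We call $g$ its tail function. An interaction generates the derivation $\cL(a)=\sum_x[h_x,a]$ and the dynamics $\tau_t=e^{it\cL}$.

We fix a symmetry group $G$, which may be trivial. Each $\varphi\in G$ is an automorphism that maps site algebras to site algebras according to a lattice isometry $x\mapsto\varphi x$. This covers on-site unitary symmetries, translations and reflections. A state is \emph{symmetric} if it is $G$-invariant, and an interaction is symmetric if $\varphi(h_x)=h_{\varphi x}$.

Two states $\sigma,\omega$ are \emph{in the same phase} if $\sigma=\omega\circ\alpha$, where $\alpha$ is the time-one evolution of a symmetric time-dependent interaction with a single tail function~\cite{qac,ks}. We call such an $\alpha$ a \emph{local evolution}. On a torus, the content of this notion is that the tail function does not depend on the size.

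\begin{dfn}[Clustering]
Let $\Cor_\sigma(R,\lambda)$ be the supremum of $|\sigma(ab)-\sigma(a)\sigma(b)|$ over all sites $x$ and all $a\in\A(B(x,R))$, $b\in\A(B(x,\lambda R)^c)$ of norm at most one. For rapid $f$ and $\xi\ge1$, the state $\sigma$ is \emph{$(f,\xi)$-clustering} if
\begin{equation}
\Cor_\sigma(R,3/2)\le f(R/\xi)\qquad\text{for all }R\ge\xi .
\end{equation}
\end{dfn}

The exponential clustering property of Ref.~\cite{glqk} implies this with $f(u)=e^{-u/2}$. Our condition is weaker: it involves only concentric balls and tolerates polynomial prefactors. The problem is to decide, from local expectation values, that a pure clustering state lies in a given phase.

\subsection{Stiff ground states}

Let $\omega$ be a state with GNS vector $\Omega$. It is a \emph{ground state of $h$ with gap $\gamma>0$} if
\begin{equation}\label{eq:gap}
\omega(a^\dagger\cL(a))\ge\gamma\left(\omega(a^\dagger a)-|\omega(a)|^2\right)\qquad\text{for all local }a .
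\end{equation}
We normalize the terms so that $h_x\Omega=0$. This can always be done without changing $\cL$~\cite{filter}; see Sec.~\ref{sec:filters}. The terms need not be positive, so frustration is allowed. For another state $\sigma$, define its local energy and its local distance from $\omega$ by
\begin{equation}
\cE(\sigma)=\sup_x|\sigma(h_x)|,\qquad
d_R(\sigma)=\sup_x\left\|\sigma|_{B(x,R)}-\omega|_{B(x,R)}\right\|_1 .
\end{equation}

\begin{dfn}[Stiffness]\label{def:stiff}
Let $h$ be a symmetric interaction with tail function $g$. Let $\omega$ be a symmetric ground state with gap $\gamma$ and $h_x\Omega=0$. We call $\omega$ \emph{stiff} if every symmetric state $\sigma$ satisfies
\begin{equation}\label{eq:stiff}
d_R(\sigma)^2\le C_0R^s\,\cE(\sigma)+g(R)\qquad\text{for all }R\ge1 .
\end{equation}
The tuple $(D,g,\gamma,C_0,s)$, with $s\ge0$, is called the \emph{data} of $\omega$.
\end{dfn}

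Some such condition is needed. At a first-order transition, ground states in different phases have the same energy, so energy cannot certify either phase. Stiffness follows from each of the next two hypotheses, both stated on $\Z^D$.

\begin{dfn}[Regular frustration-free model~\cite{mz}]\label{def:ff}
The $h_x\in\A(B(x,r_0))$ are projectors and $\omega(h_x)=0$. Let $H_X$ be the sum of the $h_x$ with $B(x,r_0)\subseteq X$, and let $P_X$ project onto its kernel. We require a local gap, $H_X\ge\gamma(1-P_X)$ for all balls $X$. We also require local topological order: for a rapid $g$ and $P=P_{B(x,2R)}$,
\begin{equation}\label{eq:ltqo}
\|PaP-\omega(a)P\|\le g(R)\|a\|\qquad\text{for all }a\in\A(B(x,R)),\ R\ge1 .
\end{equation}
\end{dfn}

\begin{dfn}[Stable gap]\label{def:stable}
Let $h$ be translation invariant and of finite range, with a translation-invariant gapped ground state $\omega$. Let $H_L$ be its Hamiltonian on the torus of side $L$. The gap is \emph{stable} if there are constants $c_0,s_0,\gamma>0$ and integers $k_L\ge1$ with the following properties.
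\begin{enumerate}
\item[(i)] All states in the span of the lowest $k_L$ eigenvectors of $H_L$ converge locally to $\omega$ as $L\to\infty$.
\item[(ii)] Let $R\ge1$ and let $a\in\A(B(0,R))$ be Hermitian with $\|a\|\le1$ and translates $a_x$. For all large $L$ and all $|\lambda|\le c_0R^{-s_0}$, the lowest $k_L$ eigenvalues of $H_L+\lambda\sum_xa_x$ are separated from the rest by at least $\gamma$.
\end{enumerate}
\end{dfn}

\begin{prop}\label{prop:stiff}
Let all states and interactions below be symmetric.
\begin{enumerate}
\item[(a)] The ground state of a regular frustration-free model is stiff.
\item[(b)] If $G$ contains the translations, a ground state with a stable gap is stiff, and $\cE(\sigma)$ is the energy density of $\sigma$ above that of $\omega$.
\item[(c)] Every state in the phase of a stiff state is stiff for some interaction. If a two-layer state $\omega\otimes\omega'$ is stiff, with $G$ acting on each layer, then so is $\omega$.
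\end{enumerate}
\end{prop}

Part (c) covers all invertible states, that is, all $\omega$ for which some $\omega\otimes\omega'$ is in the phase of a pure product state.

\subsection{Rigorous guarantee for stiff ground states}

\begin{thm}\label{thm:main}
Let $\omega$ be stiff, let $f$ be rapid, and put $\kappa=24D+14s+8$. There is $c>0$, depending only on the data of $\omega$ and on $f$, with the following property. If $\sigma$ is a symmetric pure $(f,\xi)$-clustering state and
\begin{equation}
\cE(\sigma)\le c\,\xi^{-\kappa},
\end{equation}
then $\sigma=\omega\circ\alpha$ for a local evolution $\alpha$ whose tail function depends only on the data, $f$ and $\xi$. In particular, $\sigma$ is a ground state with gap $\gamma$ of a symmetric interaction.
\end{thm}

No constant depends on the size of the torus or on the dimension of the spins. With Proposition~\ref{prop:stiff}(b), the theorem gives a guarantee for variational calculations. For a Hamiltonian with a stable gap, a translation-invariant pure trial state in the wrong phase has an excess energy density of at least $c\,\xi^{-\kappa}$. A sequence of such trial states can approach the ground-state energy only if their correlation lengths diverge.

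\subsection{Sharp threshold for frustration-free models}

Since the constants do not depend on the spin dimension, we can merge a whole correlation volume into one spin. This gives a threshold of the optimal order.

\begin{thm}\label{thm:ff}
Let $G$ act on-site, and let $\omega$ be the ground state of a symmetric regular frustration-free model. For each rapid $f$ there is $c=c(D,r_0,\gamma,g,f)>0$ such that every symmetric pure $(f,\xi)$-clustering state $\sigma$ with
\begin{equation}\label{eq:volume}
\sum_{y\in B(x,\xi)}\sigma(h_y)\le c\qquad\text{for all }x
\end{equation}
is in the phase of $\omega$. For the two-dimensional toric code with trivial $G$, the statement fails for arbitrarily large $\xi$ if $c$ is replaced by a sufficiently large absolute constant.
\end{thm}

Leaving the phase therefore costs of order one excitation in some correlation volume. The simplest case makes no reference to a Hamiltonian.

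\begin{cor}\label{cor:prod}
For each $D$ and rapid $f$ there is $c>0$ with the following property. Let $\sigma$ be a pure $(f,\xi)$-clustering state of qubits on $\Z^D$. Suppose that the expected number of qubits in state $|1\rangle$ is at most $c$ in every ball of radius $\xi$. Then $\sigma$ is a local evolution of $|0\rangle^{\otimes\Z^D}$ and is a gapped ground state. Moreover, every finite region $X$ has entanglement entropy at most $C|\partial X|$, where $C=C(D,f,\xi)$.
\end{cor}

Theorem~\ref{thm:ff} also gives a defect bound of Kibble--Zurek type that needs neither an order parameter nor an invariant of the phase.

\begin{cor}\label{cor:kz}
In the setting of Theorem~\ref{thm:ff}, let $h$ be translation invariant. Start from a symmetric, translation-invariant pure product state that is not in the phase of $\omega$. Evolve it for a time $t\ge1$ under a symmetric, translation-invariant, time-dependent interaction of bounded range and strength. The resulting state has energy density $\sigma_t(h_0)\ge c\,t^{-D}$, where $c>0$ depends only on the model and on these bounds.
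\end{cor}

\subsection{Learning phases from classical shadows}

Now consider qubits on $\Z^D$, and let $G$ contain the translations. Let $\cS$ be the set of all stiff states with fixed data. Their Hamiltonians may differ and are unknown to the learner. Fix $(f,\xi)$, and let $\cS^+$ be the union of $\cS$ with the set of all symmetric pure $(f,\xi)$-clustering states.

\begin{thm}\label{thm:learn}
There is a ball $B$, depending only on the data, $f$ and $\xi$, for which the following hold.
\begin{enumerate}
\item[(a)] Only finitely many phases meet $\cS$. Each has a polynomial in the Pauli expectation values on $B$ that is at least $1$ on its members in $\cS$ and at most $-1$ on all states of $\cS^+$ outside that phase.
\item[(b)] Let $\epsilon,\delta\in(0,1/2)$. Draw $N=O(\epsilon^{-1}\log(1/\delta))$ states from any distribution on $\cS$, each with its phase label and $T=O(\log(N/\delta))$ random Pauli measurements on $B$. With probability at least $1-\delta$, these yield a classifier that uses $O(\log(1/\epsilon))$ copies of its input and either names a phase or abstains. It abstains on a fresh sample with probability at most $\epsilon$. On \emph{every} state of $\cS^+$, it names a wrong phase with probability at most $\epsilon$.
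\end{enumerate}
The implicit constants depend only on the data, $f$ and $\xi$.
\end{thm}

The polynomials in (a) have bounded weight, degree and coefficient norm, so they are targets of the kind studied in Refs.~\cite{huang,glqk}. The guarantee in (b) extends to inputs that are outside the training distribution and are not known to be ground states.

\section{Discussion}

Near a stiff ground state, three classes of symmetric states with a given clustering bound coincide: pure states, gapped ground states, and local evolutions of the reference. Any entanglement that weak correlations might conceal there can be removed locally.

The results have several limits. Purity and clustering are promises, and the energy measurement does not test them. Neither can be omitted. A mixed state is never a local evolution of a pure one, and a product of weakly entangled pairs of unbounded length can be locally close to a product state without being in its phase. The energy must be small everywhere, which is stronger than being small on average unless the state is translation invariant. The evolution and the parent Hamiltonian have superpolynomial tails, and we do not obtain exponential tails or finite range.

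We have not optimized $\kappa$. Theorem~\ref{thm:ff} suggests that $\kappa=D$ should suffice for many frustrated models as well. The constant in the sample bound of Theorem~\ref{thm:learn} is a covering number and is very large. A strong dependence on the correlation range is expected in general~\cite{hard}.

\section{Methods}

\subsection{Conventions}

We write $A\lesssim A'$ if $A\le CA'$ with $C$ depending only on the data. We write $\rap{R}$ for a quantity bounded by a rapid function of $R$ that depends only on the data. Such bounds are preserved by square roots and by multiplication with powers of $R$. Operators act in the GNS space of whichever vector they are applied to. For a state $\sigma$ and $R\ge1$, set
\begin{equation}
F_R(\sigma)=\sup_{r\ge R}\Cor_\sigma(r,8),\qquad
\Delta_R(\sigma)=d_{8R}(\sigma)+\sqrt{F_R(\sigma)} .
\end{equation}

\subsection{Intuitive mechanism for Theorem~\ref{thm:main}}

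Let $\psi$ be the vector of $\sigma$. The vectors $h_x\psi$ are small, of size about $\Delta_R$. By purity and clustering, each can be reproduced as $v_x\psi$, where $v_x$ is local and small in \emph{operator norm}. This is the step that replaces a Hamiltonian for $\sigma$: the $v_x$ play the role of a weak perturbation that has displaced $\omega$ to $\sigma$. The gap of $\omega$ lets us compute the first-order response to this perturbation and undo it by a local evolution. The remaining error is $\mathrm{poly}(R)\,\Delta_R^2$, plus a term from correlations beyond distance $R$.

We repeat this Newton step with $R$ replaced by $R^{3/2}$. Stiffness supplies closeness to $\omega$ on the larger balls. The earlier corrections have range much less than the new $R$, so they preserve clustering at that scale. The corrections shrink faster than any power of their range, and together they form one local evolution.

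\newpage
\begin{center}\textbf{\Large Supplementary Information}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Related works}

\subsection{Clustering, gaps and entanglement}

In one dimension, exponential decay of correlations implies an area law~\cite{bh}, and pure gapped ground states of finite-range chains are short-range entangled~\cite{dfc}. In two dimensions, an area law has been derived from a spectral gap~\cite{area2d}. Corollary~\ref{cor:prod} holds in all dimensions and assumes no gap, at the price of local closeness to a product state. Sahay \emph{et al.}~\cite{sahay} exclude gapped parents with sufficiently fast decay for certain clustering states. Manoj, Weinstein and Alicea~\cite{manoj} construct gapped parents with longer tails for the strongly deformed toric code. Our parents have only superpolynomial tails, which is consistent with both works.

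\subsection{Low energy and phase recognition}

The closest result on energy is due to Tikku and Kim~\cite{tikku}. For the toric code on a large lattice, they show that energy density $\varepsilon$ requires circuit depth of order at least $\varepsilon^{-(1-a)/2}$, for every $a>0$. Their argument uses loop operators and allows mixed and inhomogeneous states. Corollary~\ref{cor:kz} is restricted to pure translation-invariant states, but has no loss in the exponent and applies to every regular frustration-free model. Theorems~\ref{thm:main} and~\ref{thm:ff} also identify the phase of a low-energy state, which a depth bound does not do.

Kim, Kim and Ranard~\cite{kkr} learn preparation circuits from marginals under a local extendibility assumption, with a number of samples that grows with the system size. Schuster \emph{et al.}~\cite{hard} prove, under cryptographic assumptions, that phase recognition can require time exponential in the correlation range.

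\subsection{Techniques}

Replacing a nonunitary local operator by a unitary, using Uhlmann's theorem and a finite correlation length, is the idea behind quantum imaginary-time evolution~\cite{qite}. Related local recovery properties appear in Refs.~\cite{kkr2,lfh}. The spectral filters are those of quasi-adiabatic continuation~\cite{qac,filter}. Quadratically convergent schemes are used in proofs of gap stability~\cite{bhm}, where the perturbation is given. Here it must be reconstructed from the state at every step.

\section{Locality and spectral filters}\label{sec:filters}

\subsection{Lieb--Robinson bounds}

We use the following standard estimates~\cite{lr}. Let $X^d$ denote the set of sites within distance $d$ of a finite set $X$.

\begin{lem}\label{lem:lr}
Let $a\in\A(X)$ with $\|a\|\le1$.
\begin{enumerate}
\item[(a)] Let $\beta$ be generated by $K_x(t)\in\A(B(x,\ell(t)))$ with $1\le\ell(t)\le\ell$. Put $J=\int(2\ell(t)+1)^{2D}\sup_x\|K_x(t)\|\,dt$. Then $\beta^{\pm1}(a)$ lies within $2|X|e^{2eJ-d/(2\ell)}$ of $\A(X^d)$.
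\item[(b)] Fix $w$ with $\int|w(t)|(1+|t|)^k\,dt<\infty$ for all $k$. Then $\int w(t)\tau_t(a)\,dt$ lies within $|X|^2\rap{d}$ of $\A(X^d)$. The same holds for $\alpha^{\pm1}(a)$ if $\alpha$ is a local evolution, with a bound depending on its tail function.
\end{enumerate}
\end{lem}

\begin{proof}
For a unitary $u$ supported outside $X^d$, the Lieb--Robinson series gives
\[
\|[\beta^{\pm1}(a),u]\|\le2|X|\sum_{n\ge d/(2\ell)}\frac{(2J)^n}{n!}\le2|X|e^{2eJ-d/(2\ell)} .
\]
Averaging over $u$ proves (a). For (b), put $\ell=d^{1/(2D+3)}$. Times $|t|>\ell$ contribute $\rap d$. For $|t|\le\ell$, replace $h_x$ by $\Pi_{x,\ell}h_x$. Part (a) applies with $J\lesssim\ell^{2D+1}$, while $d/\ell=\ell^{2D+2}$. By Duhamel's formula and (a), the replacement changes $\tau_t(a)$ by $|X|^2\rap d$. The argument for $\alpha$ is the same.
\end{proof}

For $X=B(x,R)$, part (b) places the filtered operator within $\rap r$ of $\A(B(x,r))$ whenever $r\ge5R/4$. Note also that $\|b-\Pi_{x,r}b\|$ is at most twice the distance from $b$ to $\A(B(x,r))$.

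\subsection{Filters}

Let $H$ be the GNS Hamiltonian of $\omega$, so that $\tau_t(a)\Omega=e^{itH}a\Omega$. Equation~\eqref{eq:gap} says that $H\Omega=0$ and $H\ge\gamma$ on $\Omega^\perp$. For $\phi(E)=\int w(t)e^{itE}dt$, write $\phi(\cL)a=\int w(t)\tau_t(a)\,dt$. Then $(\phi(\cL)a)\Omega=\phi(H)a\Omega$. If $\phi$ is real, $(\phi(\cL)a)^\dagger=\phi(-\cL)a^\dagger$.

Fix a smooth, real, even function $\chi$ that equals $1$ near $0$ and is supported in $(-\gamma,\gamma)$. Put $m(E)=(1-\chi(E))/E$ for $E>0$ and $m(E)=0$ otherwise. Both functions and all their derivatives lie in $L^2$. By Plancherel and Cauchy--Schwarz, their kernels satisfy the hypothesis of Lemma~\ref{lem:lr}(b). Define
\begin{equation}
a^0=\chi(\cL)a,\qquad \Gamma(a)=m(\cL)a-(m(\cL)a)^\dagger .
\end{equation}
Both have norm $\lesssim\|a\|$, and $\Gamma(a)$ is anti-Hermitian. Since $m(-H)=0$,
\begin{equation}\label{eq:filters}
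a^0\Omega=\omega(a)\Omega,\qquad \Gamma(a)\Omega=m(H)a\Omega .
\end{equation}
If $a$ is local and Hermitian, then $a^0$ is Hermitian and
\begin{equation}\label{eq:split}
a=a^0+\cL(\Gamma(a)).
\end{equation}
This follows from $E\,(m(E)-m(-E))=1-\chi(E)$ by integration by parts in $t$.

The normalization $h_x\Omega=0$ is achieved by replacing $h_x$ with $h_x^0-\omega(h_x)$. This preserves symmetry. It also preserves $\cL$, because $\sum_x[\tau_t(h_x),a]=\tau_t\cL\tau_{-t}(a)=\cL(a)$ and $\chi(0)=1$.

\section{Consequences of purity and clustering}

In this section $\sigma$ is pure, with GNS vector $\psi$. We abbreviate $F=F_R(\sigma)$ and $\Delta=\Delta_R(\sigma)$.

\begin{lem}\label{lem:uhl}
Let $z\in\A(B(x,R))$ with $\|z\|\le1$. There is a unitary $W\in\A(B(x,8R))$ such that
\begin{equation}\label{eq:uhl}
\big\|z\psi-\|z\psi\|\,W\psi\big\|\le\sqrt F .
\end{equation}
Consequently, $\|z\psi\|\le\|z\Omega\|+\Delta$.
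\end{lem}

\begin{proof}
Let $B=B(x,8R)$. The GNS space factors as $\mathcal H_B\otimes\mathcal H'$, and $\A(B^c)$ acts irreducibly on $\mathcal H'$ because $\sigma$ is pure. Let $\rho$ and $\rho'$ be the reduced operators on $\mathcal H'$ of the vectors $z\psi$ and $\|z\psi\|\psi$. For $b\in\A(B^c)$,
\[
\tr[(\rho-\rho')b]=\sigma(z^\dagger z\,b)-\sigma(z^\dagger z)\sigma(b).
\]
Kaplansky's density theorem gives $\|\rho-\rho'\|_1\le F$. By Uhlmann's theorem and the Powers--St{\o}rmer inequality~\cite{uhl}, the minimum over $W$ of the square of the left side of Eq.~\eqref{eq:uhl} is
\[
\tr\rho+\tr\rho'-2\|\sqrt\rho\sqrt{\rho'}\|_1\le\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1\le F .
\]
Taking the inner product with $W\psi$ now gives
\[
\|z\psi\|\le|\sigma(W^\dagger z)|+\sqrt F\le|\omega(W^\dagger z)|+d_{8R}(\sigma)+\sqrt F\le\|z\Omega\|+\Delta .\qedhere
\]
\end{proof}

For a general state, the last bound would contain $\sqrt{d_{8R}}$ in place of $d_{8R}$. The linear dependence is what makes the iteration converge.

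\begin{lem}\label{lem:quad}
Let $z$ be Hermitian, with $\|z\|\lesssim1$, $z\Omega=0$ and $\|z-\Pi_{x,R}z\|=\rap R$. Then
\begin{equation}
\|z\psi\|\lesssim\Delta+\rap R,\qquad |\sigma(z)|\lesssim\Delta^2+\rap R .
\end{equation}
\end{lem}

\begin{proof}
Put $z'=\Pi_{x,R}z$, and choose a positive $t=\rap R$ with $\|z-z'\|\le t^2$. Then $\|z'\Omega\|\le t^2$, and the first bound follows from Lemma~\ref{lem:uhl}. Let $Q\in\A(B(x,R))$ be the spectral projector of $z'$ for the eigenvalues of modulus greater than $t$. Then $\|Q\Omega\|\le t$, so Lemma~\ref{lem:uhl} gives $\|Q\psi\|\le t+\Delta$. Hence $|\sigma(z)|\le t^2+t+\|z\|(t+\Delta)^2$.
\end{proof}

\section{Rigorous guarantee for stiff ground states}

\subsection{One Newton step}

\begin{lem}\label{lem:newton}
Let $\omega$ be stiff and let $\sigma$ be symmetric and pure. Let $R\ge1$, $R'=R^{3/2}$ and $q=3D+3s/2$. There is a symmetric interaction $K$ with
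\[
K_x\in\A(B(x,16R)),\qquad \|K_x\|\lesssim\Delta_R(\sigma)+\rap R,
\]
whose time-one evolution $\alpha$ satisfies
\begin{equation}\label{eq:newton}
d_{8R'}(\sigma\circ\alpha)\lesssim R^q\left(\Delta_R(\sigma)^2+\sqrt{F_R(\sigma)}\right)+\rap R .
\end{equation}
\end{lem}

\begin{proof}
Write $\Delta=\Delta_R(\sigma)$ and $F=F_R(\sigma)$. Both are bounded by absolute constants.

\medskip\noindent\textbf{(i) Closeness on larger balls.}
Lemma~\ref{lem:quad}, applied to $h_x$, gives $\cE(\sigma)\lesssim\Delta^2+\rap R$. By stiffness,
\begin{equation}\label{eq:eta}
\eta:=d_{128R'}(\sigma)\lesssim R'^{\,s/2}\Delta+\rap R .
\end{equation}

\noindent\textbf{(ii) Construction of $K$.}
Apply Lemma~\ref{lem:uhl} to a constant multiple of $\Pi_{x,R}h_x$, and bound $\|h_x\psi\|$ by Lemma~\ref{lem:quad}. We obtain numbers
\[
\nu\lesssim\Delta+\rap R,\qquad \mu\lesssim\sqrt F+\rap R,
\]
independent of $x$, for which the set
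\[
\{v\in\A(B(x,8R)):\ \|v\|\le\nu,\ \|(v-h_x)\psi\|\le\mu\}
\]
is nonempty. It is compact and convex, so it has a unique element $v_x$ of least Hilbert--Schmidt norm. The constraints are covariant, because $\|(v-h_x)\psi\|^2=\sigma((v-h_x)^\dagger(v-h_x))$. Uniqueness therefore gives $\varphi(v_x)=v_{\varphi x}$ for all $\varphi\in G$. Define
\[
iK_x=\Pi_{x,16R}\,\Gamma(v_x).
\]
Then $K$ is Hermitian and symmetric, and $\|K_x\|\lesssim\nu$. By Lemma~\ref{lem:lr}(b), $\|iK_x-\Gamma(v_x)\|=\rap R$.

\medskip\noindent\textbf{(iii) The difference $\sigma-\omega$ to first order.}
Let $a\in\A(B(y,8R'))$ be Hermitian with $\|a\|\le1$. Put $b=\Gamma(a)$ and $X=B(y,32R')$. By Eq.~\eqref{eq:split},
\begin{equation}\label{eq:start}
\sigma(a)-\omega(a)=\sigma(a^0-\omega(a))+\sum_x\sigma([h_x,b]).
\end{equation}
The operator $a^0-\omega(a)$ is Hermitian and annihilates $\Omega$. Lemma~\ref{lem:quad} at radius $16R'$ bounds the first term by a constant times $\eta^2+F+\rap R$.

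Suppose $x\notin X$ is at distance $r$ from $y$. Then $b$ is within $\rap r$ of $\A(B(y,r/2))$, and $h_x$ is within $\rap r$ of $\A(B(x,r/3))$. These balls are disjoint, so all such $x$ together contribute $\rap R$.

For $x\in X$, replace $h_x\psi$ by $v_x\psi$ in both terms of the commutator, and then replace $\sigma$ by $\omega$. The operator $v_x^\dagger b-bv_x$ has norm $\lesssim\nu$ and is within $\rap R$ of $\A(B(y,40R'))$. Hence
\[
|\sigma([h_x,b])-\omega(v_x^\dagger b-bv_x)|\lesssim\mu+\nu\eta+\rap R .
\]
By Eq.~\eqref{eq:filters}, $b^\dagger=-b$ and the self-adjointness of $m(H)$, we have the exact identity
\begin{align*}
\omega(v_x^\dagger b-bv_x)
&=\langle v_x\Omega,m(H)a\Omega\rangle+\langle m(H)a\Omega,v_x\Omega\rangle\\
&=\langle\Gamma(v_x)\Omega,a\Omega\rangle+\langle a\Omega,\Gamma(v_x)\Omega\rangle
=-\omega([\Gamma(v_x),a]).
\end{align*}
Now replace $\Gamma(v_x)$ by $iK_x$, and $\omega$ by $\sigma$. The commutator $[K_x,a]$ lies in $\A(B(y,48R'))$, so the error is $\lesssim\nu\eta+\rap R$. For $x\notin X$ this commutator vanishes. Writing $\cL_K=\sum_x[K_x,\cdot\,]$, Eq.~\eqref{eq:start} becomes
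\begin{equation}\label{eq:first}
|\sigma(a+i\cL_K(a))-\omega(a)|\lesssim\eta^2+F+R'^{\,D}(\mu+\nu\eta)+\rap R .
\end{equation}

\noindent\textbf{(iv) The second-order remainder.}
For $\alpha=e^{i\cL_K}$, Taylor's formula gives
\[
\|\alpha(a)-a-i\cL_K(a)\|\le\tfrac12\|\cL_K^2(a)\|\lesssim R'^{\,2D}\nu^2 .
\]
Combining this with Eqs.~\eqref{eq:eta} and~\eqref{eq:first}, we find
\[
|\sigma(\alpha(a))-\omega(a)|\lesssim R'^{\,2D+s}(\Delta^2+\sqrt F)+\rap R .
\]
The trace distance is attained on a Hermitian $a$, and $R'^{\,2D+s}=R^q$. This proves Eq.~\eqref{eq:newton}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In this subsection constants may also depend on $f$, but not on $\xi$ unless stated. We use clustering only in the weaker form
\begin{equation}\label{eq:weak}
\Cor_\sigma(r,2)\le f(r/\xi)\qquad(r\ge\xi).
\end{equation}
Put $M=2q+2$, $R_0=C_1\xi^2$ and $R_{k+1}=R_k^{3/2}$, where $C_1$ is a large constant. Let $\sigma_0=\sigma$. Given $\sigma_k$, let $K^{(k)}$ and $\alpha_k$ be provided by Lemma~\ref{lem:newton} at radius $R_k$, and set $\sigma_{k+1}=\sigma_k\circ\alpha_k$. All these states are symmetric and pure. Write $\Delta_k=\Delta_{R_k}(\sigma_k)$ and $F_k=F_{R_k}(\sigma_k)$. We prove by induction that
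\begin{equation}\label{eq:ind}
\Delta_k\le R_k^{-M}.
\end{equation}

\noindent\textbf{(i) Clustering persists.}
We claim that if Eq.~\eqref{eq:ind} holds for all indices $j<k$, then $F_k=\rap{R_k}$, with a bound independent of $k$. For $k=0$ this follows from Eq.~\eqref{eq:weak}, since $r/\xi\ge\sqrt r$ for $r\ge R_0$.

Let $k\ge1$ and $\beta_k=\alpha_0\circ\cdots\circ\alpha_{k-1}$. Lemma~\ref{lem:lr}(a) applies to $\beta_k$ with
\[
\ell=16R_{k-1}=16R_k^{2/3},\qquad J\lesssim\sum_{j<k}R_j^{2D-M}.
\]
For large $C_1$ we have $J\le1$. For $r\ge R_k$, we also have $r/(2\ell)\ge r^{1/3}/32$.

Take $a\in\A(B(x,r))$ and $b\in\A(B(x,8r)^c)$ of norm at most one. Then $\beta_k(a)$ is within $\rap r$ of $\A(B(x,2r))$. For every unitary $u\in\A(B(x,4r))$,
\[
\|[\beta_k(b),u]\|=\|[b,\beta_k^{-1}(u)]\|=\rap r .
\]
Averaging over $u$ places $\beta_k(b)$ within $\rap r$ of $\A(B(x,4r)^c)$. Since $\sigma_k=\sigma\circ\beta_k$,
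\[
\Cor_{\sigma_k}(r,8)\le\Cor_\sigma(2r,2)+\rap r\le f(\sqrt r)+\rap r .
\]
This proves the claim.

\medskip\noindent\textbf{(ii) The induction.}
By stiffness and (i), $\Delta_0\lesssim(R_0^s\,\cE(\sigma))^{1/2}+\rap{R_0}$. Thus Eq.~\eqref{eq:ind} holds for $k=0$ if $C_1$ is large and $\cE(\sigma)\le c'R_0^{-2M-s}$ with $c'$ small. This is the hypothesis of the theorem, because $4M+2s=\kappa$.

Suppose Eq.~\eqref{eq:ind} holds up to $k$. By (i), both $F_k$ and $F_{k+1}$ are $\rap{R_k}$. Lemma~\ref{lem:newton} then gives
\begin{equation}\label{eq:rec}
\Delta_{k+1}\le C_2R_k^q\Delta_k^2+g_1(R_k),
\end{equation}
where $C_2$ and the rapid function $g_1$ are independent of $k$ and $C_1$. The first term is at most $C_2R_k^{-1}R_k^{-3M/2}$. For large $C_1$, the right side is therefore at most $R_k^{-3M/2}=R_{k+1}^{-M}$.

\medskip\noindent\textbf{(iii) Superpolynomial convergence.}
Define $M_k\in[M,\infty]$ by $\Delta_k=R_k^{-M_k}$, and fix any $n$. For all large $k$ we have $2C_2\le R_k^{1/2}$ and $2g_1(R_k)\le R_{k+1}^{-n}$. Equation~\eqref{eq:rec} then implies
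\[
M_{k+1}\ge\min\left\{\tfrac23\left(2M_k-q-\tfrac12\right),\,n\right\}\ge\min\left\{M_k+\tfrac13,\,n\right\}.
\]
Hence $M_k\to\infty$, at a rate that depends only on the data and $f$. It follows that $\sup_x\|K_x^{(k)}\|$ is bounded by a rapid function of $R_k$, which may now depend on $\xi$.

\medskip\noindent\textbf{(iv) The limiting evolution.}
Run the interaction $2^{k+1}K^{(k)}$ during the time interval $[1-2^{-k},1-2^{-k-1})$. It has range $16R_k$, and $2^k\lesssim R_k$. By (iii), this time-dependent interaction has a single rapid tail function. Its time-one evolution is $\beta=\lim_k\beta_k$, with norm convergence on each observable. Since $d_{8R_k}(\sigma\circ\beta_k)\to0$ and $R_k\to\infty$, we obtain $\sigma\circ\beta=\omega$.

Take $\alpha=\beta^{-1}$. By Lemma~\ref{lem:lr}(b), the operators $\beta(h_x)$ form a symmetric interaction. Its dynamics is $\beta\circ\tau_t\circ\beta^{-1}$, for which $\sigma$ is a ground state with gap $\gamma$. \qed

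\section{Rigorous guarantee for frustration-free models}

In this section constants depend on $D,r_0,\gamma,g$, and not on $\xi$. For any state $\sigma$, Eq.~\eqref{eq:ltqo} and Cauchy--Schwarz give
\begin{equation}\label{eq:gentle}
|\sigma(a)-\omega(a)|\le g(R)+4\sqrt{\sigma(1-P_{B(x,2R)})}
\end{equation}
for all $a\in\A(B(x,R))$ with $\|a\|\le1$. Also $P_X\Omega=\Omega$. Thus, as the ball $X$ grows, Eq.~\eqref{eq:ltqo} gives
\begin{equation}\label{eq:limit}
P_Xa\Omega\to\omega(a)\Omega\qquad\text{for all local }a .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ff}: sufficiency}

Let $\ell$ be the least odd integer with $\ell\ge\max(\xi,r_0,3)$. Merge each cube of side $\ell$ centered at $\ell u$, $u\in\Z^D$, into a single spin, which we call a block. Define
\[
h'_u=1-P_{B(\ell u,2\ell)} .
\]
These symmetric projectors annihilate $\Omega$ and have range $2$ in block units.

\medskip\noindent\textbf{(i) A comparison inequality.}
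We show that for every ball $X$,
\begin{equation}\label{eq:compare}
1-P_X\le C\sum_{u:\ \text{block }u\text{ meets }X}h'_u ,
\end{equation}
with $C$ independent of $\ell$. We use the detectability lemma in the form of Ref.~\cite{aav}. Suppose each projector in a frustration-free Hamiltonian with gap $\gamma$ commutes with all but $n_0$ of the others. Then the product $T$ of the complementary projectors, in any order, has norm at most $\theta=(1+\gamma/n_0^2)^{-1/2}$ on the orthogonal complement of the ground space. We apply this to $H_X$, with $n_0=(4r_0+1)^D$.

Color the blocks by $u$ modulo $5$. Let $T_i$ be a product of the factors $1-h_x$ of $H_X$ for which $x$ lies in a block of color $i$, and take $T=T_1\cdots T_{5^D}$. Let $Q_i$ be the product of $1-h'_u$ over the blocks of color $i$ that meet $X$. These factors have disjoint supports, so $Q_i$ is a projector. Moreover $T_iQ_i=Q_i$, since $h_x(1-h'_u)=0$ when $x$ is in block $u$. For every vector $\phi$, telescoping gives
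\[
(1-\theta)\|(1-P_X)\phi\|\le\|(1-T)\phi\|\le\sum_i\|(1-T_i)\phi\|\le2\sum_i\|(1-Q_i)\phi\| .
\]
Finally, $1-Q_i$ is at most the sum of the corresponding $h'_u$. This proves Eq.~\eqref{eq:compare} with $C=4\cdot5^D(1-\theta)^{-2}$.

\medskip\noindent\textbf{(ii) The blocked model is uniformly stiff.}
Evaluate Eq.~\eqref{eq:compare} in $a\Omega$ and let $X$ grow. By Eq.~\eqref{eq:limit}, $\omega$ is a ground state of $h'$ with gap $1/C$. A ball of radius $R\ge1$ in block units lies in a ball of radius $2R\ell$ in the original units. Equations~\eqref{eq:gentle} and~\eqref{eq:compare} therefore give, in block units,
\[
d_R(\sigma)^2\lesssim R^D\sup_u\sigma(h'_u)+g(R)^2 .
\]
So $\omega$ is stiff for $h'$, with data independent of $\ell$.

\medskip\noindent\textbf{(iii) Application of Theorem~\ref{thm:main}.}
Block balls of radii $R\ge1$ and $2R$ are original balls of radii
\[
r_1=\lfloor R\rfloor\ell+\tfrac{\ell-1}{2},\qquad r_2=\lfloor2R\rfloor\ell+\tfrac{\ell-1}{2}\ge\tfrac32r_1 .
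\]
Since $r_1/\xi\ge\max(1,R/2)$, the blocked state satisfies Eq.~\eqref{eq:weak} with correlation length $1$ and profile $f(\cdot/2)$. The local gap and Eq.~\eqref{eq:volume} give
\[
\sigma(h'_u)\le\gamma^{-1}\sum_{x\in B(\ell u,2\ell)}\sigma(h_x)\lesssim c,
\]
because $\ell\lesssim\xi$. The constants in Theorem~\ref{thm:main} do not depend on the spin dimension, so that theorem applies when $c$ is small. A local evolution of the blocks is also a local evolution of the original spins. \qed

\subsection{Proof of Theorem~\ref{thm:ff}: sharpness}

Both parts of this argument follow known ideas~\cite{trivial,haah}. Place the toric-code qubits on the edges of $\Z^2$, with $X$-type stars and $Z$-type plaquettes. Let $\sigma_\ell$ be the uniform superposition of the edge configurations $y_u+y_v \bmod 2$, where the vertex bits $y_v$ vanish on $\ell\Z^2$ and are otherwise free. It satisfies every plaquette constraint, and every star constraint away from $\ell\Z^2$.

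In each $\ell\times\ell$ cell, choose a spanning tree rooted at its point of $\ell\Z^2$. The tree edges carry independent uniform bits. Every other edge carries a parity of tree edges from at most two adjacent cells. Thus $\sigma_\ell$ is obtained from a product state by commuting CNOT gates of range $O(\ell)$, and it is in the phase of that product state. Its correlations vanish beyond distance $O(\ell)$. For $\xi=C\ell$ with $C$ large, it is $(f,\xi)$-clustering and has energy $O(1)$ in every ball of radius $\xi$.

It remains to recall why the toric-code state $\omega$ is not of the form $\pi\circ\alpha$, with $\pi$ a pure product state and $\alpha$ a local evolution. Let $W$ be the $Z$-loop around a square of side $r$, and let $Y$ be the $r/8$-neighborhood of the loop. Let $\omega'$ be obtained from $\omega$ by an $X$-string from the center of the square to a distant point. Then $\omega(W)=1$ and $\omega'(W)=-1$. The string can be deformed, so the two states agree on every ball of radius $r/8$ centered in $Y$.

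By Lemma~\ref{lem:lr}(b), $\omega'\circ\alpha^{-1}$ agrees with $\pi$ up to $\rap r$ on each site of $Y$. Since $\pi$ is a pure product state, a union bound extends this agreement to all of $Y$. But $\alpha(W)$ is within $\rap r$ of $\A(Y)$. Hence $|\omega'(W)-\omega(W)|=\rap r$, which is false for large $r$. \qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:prod}]
The terms $h_x=|1\rangle\langle1|_x$ form a regular frustration-free model. Theorem~\ref{thm:ff} gives the evolution, and conjugating $h$ by it gives a gapped parent. For the entropy, decompose each generator term by telescoping $\Pi_{x,r}$ over integers $r$. The piece on $B(x,r)$ has a norm that decays rapidly in $r$. By the small incremental entangling theorem~\cite{sie}, a term $K$ on $n$ qubits changes the entropy of $X$ at rate $O(n\|K\|)$. Its contribution vanishes unless its support meets both $X$ and $X^c$. Only $O(r^D|\partial X|)$ balls of radius $r$ do so, and the sum over $r$ converges.
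\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kz}]
Lemma~\ref{lem:lr}(a) applies with bounded $\ell$ and $J=O(t)$. Let $R\ge\xi:=Ct$, with $C$ large. Argue as in step (i) of the proof of Theorem~\ref{thm:main}. Up to an error $O(R^De^{-c'R})$, observables in $B(x,R)$ evolve into $B(x,5R/4)$, and observables outside $B(x,3R/2)$ stay outside $B(x,5R/4)$. The initial state is a product, so $\sigma_t$ is $(f,\xi)$-clustering with $f$ independent of $t$. It is not in the phase of $\omega$, so Eq.~\eqref{eq:volume} fails. By translation invariance, $(2\xi+1)^D\sigma_t(h_0)>c$.
\end{proof}

\section{Verification of stiffness}

\begin{proof}[Proof of Proposition~\ref{prop:stiff}]
(a) The local gap and Eq.~\eqref{eq:limit} give Eq.~\eqref{eq:gap}. The local gap also gives $\sigma(1-P_{B(x,2R)})\lesssim R^D\cE(\sigma)$. Equation~\eqref{eq:gentle} then proves Eq.~\eqref{eq:stiff} with $s=D$.

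\medskip
(b) Let $h$ be the original finite-range interaction, and let $\sigma$ be translation invariant. Put $\varepsilon=\sigma(h_0)-\omega(h_0)$. Take $a$ and $\lambda$ as in Definition~\ref{def:stable}.

Quasi-adiabatic continuation~\cite{qac} transports the low-energy subspace of $H_L$ onto that of $H_L+\lambda\sum_xa_x$. Its generator is $\sum_x\int w(t)\tau_t^{(\lambda)}(a_x)\,dt$. Here $\tau^{(\lambda)}$ is the perturbed dynamics, and $w$ depends only on $\gamma$ and has finite absolute moments of all orders. By the Lieb--Robinson bound, the commutator of this generator with any $a_y$ has norm at most $CR^{s_1}$, with $C$ and $s_1$ independent of $L$, $R$, $a$ and $\lambda$.

Consequently, in a ground state of the perturbed Hamiltonian, each $a_y$ has expectation within $CR^{s_1}|\lambda|+o(1)$ of $\omega(a)$ as $L\to\infty$. The ground energy $E_L(\lambda)$ therefore satisfies
\[
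L^{-D}E_L(\lambda)\ge L^{-D}E_L(0)+\lambda\omega(a)-CR^{s_1}\lambda^2-o(1).
\]
By Definition~\ref{def:stable}(i), $L^{-D}E_L(0)\to\omega(h_0)$. Using the restriction of $\sigma$ to a cube as a trial state gives $L^{-D}E_L(\lambda)\le\sigma(h_0)+\lambda\sigma(a)+o(1)$. With $z=\sigma(a)-\omega(a)$, we conclude that
\[
\varepsilon\ge-\lambda z-CR^{s_1}\lambda^2\qquad\text{for }|\lambda|\le c_0R^{-s_0}.
\]
Put $s=\max(s_0,s_1)$ and $\lambda=-z/(C'R^s)$. Since $|z|\le2$, this choice is admissible for large $C'$, and it gives $z^2\le2C'R^s\varepsilon$.

It remains to identify $\varepsilon$ with $\cE(\sigma)$ for the normalized terms $h_x^0-\omega(h_x)$. The sum $\sum_x[h_x,h_0]$ has zero expectation in every translation-invariant state, by antisymmetry. Hence $\sigma(\tau_t(h_0))$ is constant in $t$, and $\sigma(h_0^0)=\sigma(h_0)$.

\medskip
(c) For $\omega\circ\alpha$, use the terms $\alpha^{-1}(h_x)$, which have the same gap. The local energy of $\sigma\circ\alpha$ for these terms is $\cE(\sigma)$. By Lemma~\ref{lem:lr}(b), its distance from $\omega\circ\alpha$ on balls of radius $R$ is at most $d_{2R}(\sigma)$ plus a rapid function of $R$. This gives Eq.~\eqref{eq:stiff}.

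For $\omega\otimes\omega'$, use $\bar h_x=(\mathrm{id}\otimes\omega')(h_x)$. The Kadison--Schwarz inequality gives $\omega(\bar h_x^2)\le(\omega\otimes\omega')(h_x^2)=0$. Equation~\eqref{eq:gap} follows by inserting $a\otimes1$, and Eq.~\eqref{eq:stiff} by inserting $\sigma\otimes\omega'$.
\end{proof}

\section{Rigorous guarantee for learning}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
\textbf{(i) A uniform margin.}
We first check that each $\omega\in\cS$ is pure and clustering. For local $a$, put $a^+=\cL(m(\cL)a)$. Then $a^+\Omega=a\Omega-\omega(a)\Omega$ and $(a^+)^\dagger\Omega=0$. Thus $\omega(ba)-\omega(b)\omega(a)=\omega([b,a^+])$. By Lemma~\ref{lem:lr}(b), $\omega$ is $(f_1,1)$-clustering for a rapid $f_1$ that depends only on the data. If $Z$ commutes with the GNS representation, then $\langle Z\Omega,a^+\Omega\rangle=0$ for all local $a$. So $Z\Omega$ is a multiple of $\Omega$, $Z$ is a scalar, and $\omega$ is pure.

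All states of $\cS^+$ are therefore pure and $(\max(f,f_1),\xi)$-clustering. Relative to any $\omega\in\cS$,
\[
\cE(\sigma)\le g(0)\,d_R(\sigma)+2g(R).
\]
Choose $R$ large and then $\eta>0$ small, so that $g(0)\eta+2g(R)$ is below the threshold of Theorem~\ref{thm:main}. Put $B=B(0,R)$. By translation invariance, for $\omega\in\cS$ and $\sigma\in\cS^+$,
\begin{equation}\label{eq:margin}
\|\sigma|_B-\omega|_B\|_1\le\eta\quad\Longrightarrow\quad\sigma\text{ and }\omega\text{ are in the same phase.}
\end{equation}

\noindent\textbf{(ii) Order parameters.}
Partition the density matrices on $B$ into finitely many Borel cells of diameter at most $\eta/4$, and let $\mathcal N$ be their number. By Eq.~\eqref{eq:margin}, each cell contains marginals of $\cS$ from at most one phase. So at most $\mathcal N$ phases meet $\cS$.

Fix one of these phases, and let $V$ be the set of marginals of its members in $\cS$. Consider the continuous function
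\[
\rho\mapsto\max\{-2,\ 2-4\operatorname{dist}(\rho,V)/\eta\}.
\]
It equals $2$ on $V$. By Eq.~\eqref{eq:margin}, it equals $-2$ on the marginals of all states of $\cS^+$ outside the phase. A polynomial approximation with uniform error at most $1$ proves (a).

\medskip\noindent\textbf{(iii) The classifier.}
By Hoeffding's inequality, $O(\log(1/\delta'))$ random Pauli measurements estimate a marginal on $B$ to trace-norm error $\eta/8$, except with probability $\delta'$. Use $\delta'=\delta/(2N)$ for each training state and $\delta'=\epsilon/2$ for the input. The classifier returns the label of any training state whose estimate is within $\eta/2$ of the input's estimate. If there is none, it abstains.

When the estimates are accurate, a returned label comes from a marginal within $3\eta/4$ of the true one. By Eq.~\eqref{eq:margin}, it is correct for every input in $\cS^+$. With accurate estimates, the classifier also never abstains on an input whose cell contains a training marginal.

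Take $N=\lceil(2\mathcal N/\epsilon)\log(2\mathcal N/\delta)\rceil$. Except with probability $\delta/2$, every cell of mass at least $\epsilon/(2\mathcal N)$ contains a training marginal. The other cells have total mass at most $\epsilon/2$. Adding the failure probabilities proves (b).
\end{proof}

\end{document}
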